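\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof: }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\lin}{\mathrm{lin}}
\allowdisplaybreaks

\begin{document}
\title{Cache-Aided Private Information Retrieval with Partially Known Coded Prefetching:\\ The Exact Linear Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) of one of $K$ messages from $N$ replicated, non-colluding databases. Before choosing a message, the user fills a cache whose size is a fraction $r$ of the library, and each database knows only what it supplied. For uncoded caches, Wei, Banawan and Ulukus bounded the optimal normalized download cost within a gap of $\frac{5}{32}$. We allow the cache to be coded across messages, and determine the optimal cost among linear schemes for all $K$, $N$ and $r$. The same converse shows that the Wei--Banawan--Ulukus scheme is an optimal linear scheme for uncoded caches. Three further results hold without linearity. First, coded prefetching is strictly better than uncoded prefetching if and only if $N^{1-K}<r<\frac1N$. Second, our coded scheme is optimal for $K\le 3$ and at low and high caching ratios, and is always within $\frac{1}{K(N-1)}$ of optimal. Third, uncoded prefetching requires a cost of at least $\frac{KN(1-r)^2}{K(N-1)+1-Nr}$. The gap for uncoded caches is therefore at most $\frac{2}{K+1}$, and is $O(K^{-2})$ for fixed $N$ and $r>0$.
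\end{abstract}

\section{Introduction}

A cache lets a user move part of its traffic to a time when its demand is still unknown. If the demand must also be hidden, the user downloads extra data whose only purpose is to mask it, and the cache can absorb this overhead too. This paper asks what the cache should hold when it is filled from the same databases that later serve the private request.

In the PIR problem \cite{Chor}, $N$ non-communicating databases hold the same $K$ messages, and a user retrieves one of them without revealing its index to any single database. For long messages, Sun and Jafar \cite{SJ} showed that the least download per desired symbol is $1+\frac1N+\dots+\frac1{N^{K-1}}$.

The value of a cache depends on what the databases know about it. Tandon \cite{Tandon} proved that a cache of ratio $r$ known to all databases only scales this cost by $1-r$, however it is coded. Wei, Banawan and Ulukus \cite{WBUunknown} obtained larger savings from an uncoded cache known to no database. Seo, Lee and Choi \cite{Seo} gave schemes for an unknown cache of random linear combinations. Side information consisting of whole messages is studied in \cite{Kadhe,Chen,WBUpsi}.

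The closest work is \cite{WBU}, which introduced \emph{partially known} prefetching: each database supplies a share of an uncoded cache and knows only that share. It gives an outer (achievability) bound and an inner (converse) bound on the download cost. They agree for $K=3$ and at very low and very high $r$. Elsewhere they differ by up to $\frac5{32}$, and the difference does not vanish as $K$ grows.

In this work, each database may supply arbitrary functions of the messages. We construct a scheme whose cost is below the inner bound of \cite{WBU} for all $N^{1-K}<r<\frac1N$. We then prove one inequality for linear schemes, which shows both that the new scheme is optimal among them and that the outer bound of \cite{WBU} is the exact linear tradeoff for uncoded caches. For schemes that need not be linear, we prove two inner bounds, one for coded and one for uncoded caches, whose gaps to the outer bounds vanish as $K\to\infty$. We do not determine whether nonlinear schemes can do better within these gaps when $K\ge4$.

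Our scheme keeps the query structure of \cite{SJ,WBU} and changes when each sum is downloaded. Fetching a sum from one server in advance and completing it at another is also the idea behind offline/online PIR \cite{CGK}. The linear converse assigns to any space of linear equations a list of integers that behave like the numbers of terms in the sums of \cite{SJ}. These integers are the controllability indices of linear systems theory \cite{Brunovsky}. They arise here from star products with Reed--Solomon codes, an operation used in \cite{FGHK} to construct PIR schemes. Our uncoded converse uses the principal partition of a polymatroid \cite{Fujishige}.

\section{System Model}

Let $N,K\ge2$ and $[K]=\{1,\dots,K\}$. The messages $W=(W_1,\dots,W_K)$ are independent and uniform on $\mathbb F^L$, where $\mathbb F$ is any finite field. Entropy is measured in symbols of $\mathbb F$.

In the \emph{prefetching phase}, the user draws requests $\HH=(\HH_1,\dots,\HH_N)$, independently of $W$ and of its future demand $\theta$. Database $n$ sees $\HH_n$ and returns a function $Z_n$ of $(\HH_n,W)$. The user stores $Z=(Z_1,\dots,Z_N)$, subject to
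\begin{align}
\sum_{n=1}^N H(Z_n|\HH_n)\le KLr, \qquad 0\le r\le 1.
\end{align}

In the \emph{retrieval phase}, the user sends queries $Q^{[\theta]}_{1:N}$ such that $(\HH,Q^{[\theta]}_{1:N})$ is independent of $W$. Database $n$ returns a function $A_n^{[\theta]}$ of $(\HH_n,Q_n^{[\theta]},W)$. The privacy and reliability constraints are, for all $n$ and $\theta$,
\begin{align}
(\HH_n,Q_n^{[\theta]})&\sim(\HH_n,Q_n^{[1]}), \label{privacy}\\
H(W_\theta|Z,A^{[\theta]}_{1:N},\HH,Q^{[\theta]}_{1:N})&\le\varepsilon L, \label{reliability}
\end{align}
where $\sim$ denotes equality in distribution. The normalized download cost is
\begin{align}
D=\frac1L\sum_{n=1}^N H(A_n^{[\theta]}|\HH_n,Q_n^{[\theta]}).
\end{align}
Our outer bounds count transmitted symbols, so all results also hold for the unconditioned entropies used in \cite{WBU}. A pair $(r,D)$ is achievable if it is the limit of the pairs of a sequence of schemes with $\varepsilon\to0$.

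Prefetching is \emph{uncoded} if $\HH_1,\dots,\HH_N$ are disjoint sets of symbol positions, each containing $\frac{Lr}N$ positions of every message, and $Z_n$ consists of the symbols in $\HH_n$. This is the model of \cite{WBU}. We call the unrestricted model \emph{coded} prefetching. A scheme is \emph{linear} if $Z_n$ and $A_n^{[\theta]}$ are $\mathbb F$-linear in $W$ for every realization of the requests and queries. We write $D_u^*(r)$ and $D_c^*(r)$ for the least achievable costs with uncoded and coded prefetching, and $D_u^{\lin}(r)$ and $D_c^{\lin}(r)$ for their linear counterparts. All four are convex, by memory-sharing.

The average fraction of a message that the cache alone reveals is
\begin{align}
u=\frac1{KL}\sum_{k=1}^K I(W_k;Z|\HH).
\end{align}
Uncoded prefetching has $u=r$, while coded prefetching can have $u<r$. The answers must supply whatever the cache does not reveal, so averaging \eqref{reliability} over $\theta$ gives
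\begin{align}\label{cut}
D\ge 1-u-\varepsilon .
\end{align}

\section{Main Results}

We first recall the bounds of \cite{WBU}. Let $d_m=\sum_{j=0}^{m-1}N^{-j}$. For $0\le s\le K-1$, with $\binom{K-2}{-1}=0$, let
\begin{align}
L_s&=N\binom{K-2}{s-1}+N\sum_{t=s+1}^K\binom{K-1}{t-1}(N-1)^{t-s},\\
r_s&=\frac N{L_s}\binom{K-2}{s-1},\qquad
\bar D(r_s)=\frac N{L_s}\sum_{t=s+1}^K\binom Kt(N-1)^{t-s}. \label{corners}
\end{align}
Then $0=r_0<\dots<r_{K-1}=\frac1N$ and $r_1=N^{1-K}$. Extend $\bar D$ to $[0,1]$ by linear interpolation, with $\bar D(1)=0$. Theorems 1 and 2 of \cite{WBU}, whose scheme is linear, give
\begin{align}\label{old}
\tilde D(r):=\max_{m\in[K]}\,(d_m-mr)\le D_u^*(r)\le D_u^{\lin}(r)\le\bar D(r).
\end{align}
By \cite[Corollary 1]{WBU}, $\bar D(r)$ equals $d_K-Kr$ on $[0,r_1]$, equals $d_2-2r$ on $[r_{K-2},\frac1N]$, and equals $1-r$ on $[\frac1N,1]$.

\begin{theorem}[Outer bound for coded prefetching]\label{T1}
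For $1\le s\le K-1$, let
\begin{align}\label{rhat}
\hat r_s=r_s+\frac{\bar D(r_s)-(1-r_s)}{K}.
\end{align}
Let $\hat D(r)$ be the piecewise linear curve through $(0,d_K)$, the points $(\hat r_s,1-r_s)$, and $(1,0)$. Then $D_c^*(r)\le D_c^{\lin}(r)\le\hat D(r)$.
\end{theorem}

Theorem~\ref{T1} is proved in Section~\ref{S:ach}. The next theorem is our main result.

\begin{theorem}[Exact linear tradeoff]\label{T2}
Every linear scheme satisfies
\begin{align}\label{main}
D+Kr\ge Ku+\bar D(u)-2\varepsilon .
\end{align}
Consequently, for all $K$, $N$ and $r$,
\begin{align}
D_u^{\lin}(r)=\bar D(r),\qquad D_c^{\lin}(r)=\hat D(r).
\end{align}
\end{theorem}

A cache of $KLr$ linearly independent combinations, each involving a single message, also has $u=r$. By \eqref{main}, coding of this kind does not help a linear scheme. The next two bounds do not assume linearity.

\begin{theorem}[Inner bound for coded prefetching]\label{T3}
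For all $K$, $N$ and $r$,
\begin{align}\label{innerc}
D_c^*(r)\ge\max_{m\in[K]}\frac{d_m+K-m-Kr}{K-m+1}.
\end{align}
\end{theorem}

\begin{theorem}[Inner bound for uncoded prefetching]\label{T4}
For all $K$, $N$ and $r$,
\begin{align}\label{inneru}
D_u^*(r)\ge\underline D(r):=\frac{KN(1-r)^2}{K(N-1)+1-Nr}.
\end{align}
\end{theorem}

Theorems~\ref{T2}--\ref{T4} are proved in Section~\ref{S:conv}, and the remaining gaps are bounded in Section~\ref{S:gap}. We note two consequences that hold over all schemes.

\begin{corollary}[Optimal tradeoff for low and high caching ratios]\label{C1}
We have $D_c^*(r)=\hat D(r)$ for
\begin{align}
r\le\hat r_1=\frac{d_K-1+N^{1-K}}{K},
\end{align}
for $r\ge\frac1N$, and, if $K\ge3$, for $r\ge\hat r_{K-2}$. In particular, $D_c^*=\hat D$ on $[0,1]$ when $K\le3$.
\end{corollary}
\begin{Proof}
By \eqref{rhat}, the $m$th line in \eqref{innerc} passes through $(\hat r_s,1-r_s)$ exactly when $\bar D(r_s)=d_m-mr_s$. This holds for $(m,s)=(K,1)$, $(2,K-1)$, $(1,K-1)$ and, if $K\ge3$, $(2,K-2)$. Also, the line $m=K$ contains $(0,d_K)$ and the line $m=1$ contains $(1,0)$. Hence each listed segment of $\hat D$ lies on a line of \eqref{innerc}.
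\end{Proof}

Thus the cost $d_K-Kr$, which uncoded prefetching attains only up to $r=N^{1-K}$, is attained by coded prefetching up to $\hat r_1>\frac1{KN}$.

\begin{corollary}[When coding helps]\label{C2}
If $N^{1-K}<r<\frac1N$, then $D_c^*(r)\le\hat D(r)<\tilde D(r)\le D_u^*(r)$. For all other $r$, $D_c^*(r)=D_u^*(r)$.
\end{corollary}
\begin{Proof}
Outside the interval, $\bar D$ coincides with the line $m=K$ or $m=1$ of \eqref{innerc}. The interval is empty for $K=2$, so let $K\ge3$. On $(N^{1-K},\hat r_1]$,
\begin{align}
\hat D(r)=d_K-Kr<d_{K-1}-(K-1)r\le\tilde D(r).
\end{align}
The function $\hat D(r)-(d_2-2r)$ is convex by Theorem~\ref{T2} and vanishes at $\frac1N$. It is therefore negative on $[\hat r_1,\frac1N)$ provided it is negative at $\hat r_1$, that is, provided $2\hat r_1<\frac1N+N^{1-K}$. For $K=3$ this reads $N^{-2}<N^{-1}$. For $K\ge4$ it follows from $K\hat r_1=\frac1N(d_{K-1}+N^{2-K})\le\frac2N$.
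\end{Proof}

\section{Achievable Scheme}\label{S:ach}

\subsection{Motivating Example: $K=3$ Messages and $N=2$ Databases}

Let $L=8$, and let $a_i,b_i,c_i$ be the symbols of the three messages after private, independent, uniform permutations. The user prefetches the first two rows of Table~\ref{tab}. These are $8$ symbols, so $r=\frac13$. To retrieve $W_1$, it downloads the last three rows. The cached single symbols release $a_5,\dots,a_8$, and the last row releases $a_3,a_4$ from the cached sums. Each database is asked for one sum per pair of messages, on symbols it has not yet been asked about, whatever the demand. The cost is $\frac34$, whereas $D_u^*(\frac13)=\frac56$ by \eqref{old}.

\begin{table}[h]
\centering
\caption{Query table for $K=3$, $N=2$, $r=\frac13$, $\theta=1$.}\label{tab}
\begin{tabular}{|c|c|c|}\hline
Phase & DB1 & DB2\\ \hline
prefetching & $a_1,\ b_1,\ c_1$ & $a_2,\ b_2,\ c_2$\\
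 & $a_3+b_3+c_3$ & $a_4+b_4+c_4$\\ \hline
retrieval & $a_5+b_2$ & $a_7+b_1$\\
 & $a_6+c_2$ & $a_8+c_1$\\
 & $b_4+c_4$ & $b_3+c_3$\\ \hline
\end{tabular}
\end{table}

\subsection{Achievable Scheme for the Caching Ratio $\hat r_s$}

Fix $1\le s\le K-1$ and $L=L_s$. A sum of \emph{type} $S\subseteq[K]$ adds one symbol from each message in $S$. Over the two phases, each database returns $\binom{K-2}{s-1}$ single symbols of every message, and $(N-1)^{t-s}$ sums of every type of size $t\ge s+1$. We call these items \emph{slots}. There are $L_s(Kr_s+\bar D(r_s))$ slots, and each message occurs in $L_s$ of them. Define
\begin{align}\label{pt}
p_{s+1}=0,\qquad p_{t+1}=(N-1)^{t-s}-p_t\quad(s+1\le t\le K-1).
\end{align}
By induction, $0\le p_t\le(N-1)^{t-s}$. The user permutes each message privately, uniformly and independently. A \emph{new} symbol is the first unused one in the permuted order.

\begin{enumerate}
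\item \emph{Prefetching:} From each database, download all its single symbols and $p_t$ sums of every type of size $t\ge s+1$. Use new symbols throughout. This step does not depend on $\theta$.

\item \emph{Using the cached symbols:} At each database $n$, for each $S\not\ni\theta$ of size $s$, fill the $N-1$ slots of type $S\cup\{\theta\}$. None was prefetched, since $p_{s+1}=0$. Each receives a new symbol of $W_\theta$ and single symbols cached from databases other than $n$. This takes $(N-1)\binom{K-2}{s-1}$ symbols of each undesired message, which is the number available, so each is used once at database $n$.

\item \emph{Grouping:} For each $S\not\ni\theta$ of size $t\ge s+1$, divide the slots of types $S$ and $S\cup\{\theta\}$ into $N(N-1)^{t-s}$ groups. A group has one slot of type $S$, called its base, and one slot of type $S\cup\{\theta\}$ at each of the other $N-1$ databases. By \eqref{pt}, exactly $p_{t+1}$ bases at database $n$ were not prefetched. Assign to their groups the $p_{t+1}$ prefetched slots of type $S\cup\{\theta\}$ at database $n+1$ (modulo $N$), one each. Complete all groups with the remaining slots. Every group now has exactly one prefetched slot.

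\item \emph{Using the cached sums:} Copy the undesired symbols of the prefetched slot of each group into its other slots. Add a new symbol of $W_\theta$ to each of these other slots whose type contains $\theta$.

\item \emph{Downloading:} Request all slots that were not prefetched, listed in a fixed order of types.
\end{enumerate}

The $L_s$ slots that involve $W_\theta$ contain distinct symbols of it. Each such symbol is cached, or is found by subtracting cached symbols, or is found by subtracting the base of its group. Hence the user decodes $W_\theta$ without error.

At any one database, the list of types in each phase does not depend on $\theta$. No symbol appears there twice, because a group has only one slot per database and step 2 uses only symbols supplied by other databases. The positions that the database sees in each message therefore form a uniformly random sequence of distinct positions, independently across messages. This proves \eqref{privacy}.

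Step 2 yields one desired symbol per download, and each group yields $N-1$ desired symbols for $N-1$ downloads. The retrieval phase thus downloads $L_s(1-r_s)$ symbols. The other $KL_s\hat r_s$ slots are prefetched, so $(\hat r_s,1-r_s)$ is achievable. Memory-sharing among these points, the scheme of \cite{SJ} at $r=0$, and the full cache at $r=1$ proves Theorem~\ref{T1}.

\section{Converse Proof}\label{S:conv}

\subsection{Linear Schemes: Proof of Theorem~\ref{T2}}

Let $V_k$ be the space of linear forms in $W_k$, and let $V=V_1\oplus\dots\oplus V_K$. Let $B_n\subseteq V$ be the span of the forms that database $n$ returns in both phases, and let $B=\sum_nB_n$. Let $\mathcal Z\subseteq B$ be the span of the cached forms. By \eqref{privacy}, the distribution of $B_n$ does not depend on $\theta$, and neither does that of $\mathcal Z$. Writing $\E_\theta$ for expectation under demand $\theta$, we have
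\begin{align}\label{dims}
\sum_n\E\dim B_n\le(D+Kr)L,\qquad
\E_\theta\dim(B\cap V_\theta)\ge(1-\varepsilon)L,\qquad
\sum_k\E\dim(\mathcal Z\cap V_k)=KLu.
\end{align}

Extending the field changes none of these dimensions, so we may assume that it has distinct elements $\alpha_1,\dots,\alpha_K$. Let $T:V\to V$ multiply $V_k$ by $\alpha_k$. For a subspace $R$, define $R^{(0)}=0$ and
\begin{align}
R^{(j)}=R+TR+\dots+T^{j-1}R,\qquad \phi_j(R)=\dim R^{(j)},\qquad \delta_j(R)=\phi_{j+1}(R)-\phi_j(R).
\end{align}
For example, if $R$ is spanned by one sum over $t$ messages, then $\phi_j(R)=\min(t,j)$. The minimal polynomial of $T$ has degree $K$, so $\delta_j(R)=0$ for $j\ge K$. Let $\pi_k$ be the projection that sets the $V_k$ component to zero. It commutes with $T$, so
\begin{align}\label{proj}
\phi_j(\pi_kR)=\phi_j(R)-\dim(R^{(j)}\cap V_k).
\end{align}

\begin{lemma}[Growth of one subspace]\label{L1}
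The sequence $\delta_j(R)$ is non-increasing, and for all $j\ge0$,
\begin{align}\label{singles}
\sum_{k=1}^K\dim(R^{(j)}\cap V_k)\le\phi_j(R)-j\delta_j(R).
\end{align}
\end{lemma}
\begin{Proof}
The map $T$ induces a surjection from $R^{(j+1)}/R^{(j)}$ onto $R^{(j+2)}/R^{(j+1)}$. This proves the first claim, for any linear operator $T$. The space $I=\bigoplus_k(R^{(j)}\cap V_k)$ is $T$-invariant and lies in $R^{(j)}$. Hence the image $R'$ of $R$ in $V/I$ has $\phi_j(R')=\phi_j(R)-\dim I$ and $\delta_j(R')=\delta_j(R)$. The first claim, applied in $V/I$, gives $\phi_j(R')\ge j\delta_j(R')$.
\end{Proof}

\begin{lemma}[Interference bound at every order]\label{L2}
For all $j\ge0$ and $\theta\in[K]$,
\begin{align}
\sum_{n=1}^N\big[\phi_{j+1}(B_n)-\phi_j(\pi_\theta B_n)\big]\ge\dim(B\cap V_\theta)+\delta_j(\pi_\theta B).
\end{align}
\end{lemma}
\begin{Proof}
Let $U=T-\alpha_\theta\,\mathrm{id}$, whose kernel is $V_\theta$. For every $R$, we have $R^{(j+1)}=R+UR^{(j)}$, and $\dim UR^{(j)}=\phi_j(\pi_\theta R)$ by \eqref{proj}. So $\phi_{j+1}(R)-\phi_j(\pi_\theta R)$ is the dimension of the image of $R$ in $V/UR^{(j)}$. The image of $B$ in $V/UB^{(j)}$ is the sum of the images of the $B_n$, and $UB_n^{(j)}\subseteq UB^{(j)}$. Hence the left hand side is at least
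\begin{align}
\phi_{j+1}(B)-\phi_j(\pi_\theta B)=\dim(B^{(j+1)}\cap V_\theta)+\delta_j(\pi_\theta B),
\end{align}
where we used \eqref{proj} again. Finally, $B\subseteq B^{(j+1)}$.
\end{Proof}

For $t\in[K]$ and $j\ge0$, define
\begin{align}
x_t&=\frac1L\sum_n\E[\delta_{t-1}(B_n)-\delta_t(B_n)],\qquad
b_j=\frac1{KL}\sum_\theta\E_\theta\,\delta_j(\pi_\theta B),\\
P_j&=\sum_{t>j}x_t+\frac1K\sum_{t\le j}tx_t .
\end{align}
Then $x_t\ge0$ by Lemma~\ref{L1}, and $P_0=\sum_tx_t\le D+Kr$. The next lemma lets us treat $x_t$ as the normalized number of sums over $t$ messages, although the scheme need not consist of such sums.

\begin{lemma}[Counting constraints]\label{L3}
We have
\begin{align}
\sigma_j:=P_j-b_j-(1-\varepsilon)&\ge0, && j\ge0,\label{cA}\\
N\sum_{i<j}b_i&\ge\sum_tx_t\Big[\frac tK\min(t-1,j)+\Big(1-\frac tK\Big)\min(t,j)\Big], && j\ge1,\label{cB}\\
b_0-b_j&\ge(K-1)u, && j\ge1.\label{cC}
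\end{align}
\end{lemma}
\begin{Proof}
By the definition of $x_t$,
\begin{align}
\frac1L\sum_n\E\,\phi_j(B_n)=\sum_tx_t\min(t,j),\qquad \frac1L\sum_n\E\,\delta_j(B_n)=\sum_{t>j}x_t.
\end{align}
The distribution of $B_n$ is the same for every demand, so \eqref{proj} and \eqref{singles} give
\begin{align}\label{avg}
\frac1{KL}\sum_\theta\sum_n\E_\theta\,\phi_j(\pi_\theta B_n)\ge\sum_tx_t\min(t,j)-\frac1K\sum_{t\le j}tx_t .
\end{align}
Averaging Lemma~\ref{L2} and using \eqref{dims} and \eqref{avg} gives \eqref{cA}. The right hand sides of \eqref{avg} and \eqref{cB} are equal, so \eqref{cB} follows from $\phi_j(\pi_\theta B)\ge\phi_j(\pi_\theta B_n)$.

For $k\ne\theta$, the space $\pi_\theta B$ contains $\mathcal Z\cap V_k$. So \eqref{singles} with $j=1$ gives
\begin{align}
\sum_{k\ne\theta}\dim(\mathcal Z\cap V_k)\le\delta_0(\pi_\theta B)-\delta_1(\pi_\theta B).
\end{align}
Averaging gives \eqref{cC} for $j=1$, and $b_j\le b_1$ gives the rest.
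\end{Proof}

We combine these constraints with weights built from
\begin{align}
\psi(j)=K\int_0^1\Big(\frac{1-z}{1+(N-1)z}\Big)^j\big(1+(N-1)z\big)^{K-1}dz,\qquad j\ge0.
\end{align}
This is the moment sequence of a measure on $(0,1)$. It is therefore convex and decreases strictly to $0$, and $\psi(j-1)/\psi(j)$ is non-increasing by the Cauchy--Schwarz inequality. Integrating the derivative of $(1-z)^t(1+(N-1)z)^{K-t}$ gives
\begin{align}\label{rec}
t\psi(t-1)-(N-1)(K-t)\psi(t)=K,\qquad t\in[K].
\end{align}
In particular, $\psi(K-1)=1$ and $\psi(K-2)=1+\frac N{K-1}$. Fix $1\le s\le K-1$ and put
\begin{align}
\mu&=\psi(s-1)-\psi(s), & \Lambda&=\psi(s)+s\mu, & c&=\frac{1+(N-1)\Lambda}N,\notag\\
\gamma&=\frac{(K-1)\mu}N-\psi(s), & \eta&=(s-1)\Big(\mu-\frac\gamma{K-1}\Big). \label{consts}
\end{align}
Since $\psi(s-1)/\psi(s)\ge1+\frac N{K-1}$, we have $0\le\gamma\le(K-1)\mu$. Hence $0\le\eta\le(s-1)\mu$.

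\begin{lemma}[One line for each $s$]\label{L4}
Every linear scheme satisfies $c(D+Kr)\ge\Lambda(1-\varepsilon)+(K-1)\eta u$.
\end{lemma}
\begin{Proof}
Let $g(j)=\Lambda-\mu j$ for $0\le j\le s$, and $g(j)=\psi(j)$ for $j\ge s-1$. The two definitions agree at $s-1$ and $s$. By convexity, $g\le\psi$, and the weights $w_j=g(j)-g(j+1)$ are non-negative and non-increasing. They satisfy $\sum_jw_j=\Lambda$, $w_j=\mu$ for $j<s$, and
\begin{align}
\sum_{j\ge1}(w_{j-1}-w_j)\min(t,j)=\sum_{j<t}w_j=\Lambda-g(t).
\end{align}
Multiply \eqref{cB} by $(w_{j-1}-w_j)/N$ and sum over $j\ge1$. This gives
\begin{align}
\sum_jw_jb_j\ge\frac1N\sum_tx_t\Big[\Lambda-\frac tKg(t-1)-\Big(1-\frac tK\Big)g(t)\Big].
\end{align}
Also, $\sum_jw_jP_j=\sum_tx_t[\Lambda-(1-\frac tK)g(t)]$. By the definition of $\sigma_j$,
\begin{align}\label{step1}
\sum_tv(t)x_t\ge\Lambda(1-\varepsilon)+\sum_jw_j\sigma_j,
\end{align}
where
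\begin{align}
v(t)=\frac{N-1}N\Lambda+\frac{tg(t-1)-(N-1)(K-t)g(t)}{NK}.
\end{align}

Next we bound the slacks $\sigma_j$ from below. For $j\ge1$, \eqref{cA} and \eqref{cC} give
\begin{align}
\sigma_j\ge\sigma_j-\sigma_0\ge(K-1)u-\sum_{t\le j}\Big(1-\frac tK\Big)x_t .
\end{align}
For $j\ge1$, let $\eta_j=\min\{\mu,(\eta-(j-1)\mu)^+\}$, where $a^+=\max(a,0)$. These numbers vanish for $j\ge s$, so $0\le\eta_j\le w_j$. Moreover, $\sum_{j\ge t}\eta_j=(\eta-(t-1)\mu)^+$. Using $\sum_jw_j\sigma_j\ge\sum_{j\ge1}\eta_j\sigma_j$ in \eqref{step1}, we obtain
\begin{align}\label{step2}
\sum_tx_t\Big[v(t)+\Big(1-\frac tK\Big)\big(\eta-(t-1)\mu\big)^+\Big]\ge\Lambda(1-\varepsilon)+(K-1)\eta u .
\end{align}

It remains to show that each bracket in \eqref{step2} is at most $c$. For $t\ge s$, its second term is zero and $v(t)=c$ by \eqref{rec}. For $t\le s$, substituting $g(j)=\Lambda-\mu j$ in $v(s)-v(t)$ gives
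\begin{align}\label{deficit}
K\big(c-v(t)\big)=(s-t)\big[(K-t)\mu-\gamma\big].
\end{align}
Let $1\le t\le s-1$. Since $g(s-2)\le\psi(s-2)$, \eqref{rec} gives $v(s-1)\le c$. So $(K-t)\mu-\gamma$ is non-negative at $t=s-1$, hence for all smaller $t$, and \eqref{deficit} is non-negative. Further, $(s-t)(K-1)\le(K-t)(s-1)$, because the difference is $(t-1)(K-s)$. Since $\gamma\ge0$,
\begin{align}
K\big(c-v(t)\big)\ge(K-t)\Big[(s-t)\mu-\frac{s-1}{K-1}\gamma\Big]=(K-t)\big(\eta-(t-1)\mu\big).
\end{align}
These two lower bounds on $c-v(t)$ show that the bracket is at most $c$. The lemma follows from $\sum_tx_t\le D+Kr$.
\end{Proof}

We now identify these lines. Let $\Theta(u)=Ku+\bar D(u)$, and let $y_i=N(N-1)\binom{K-1}i/L_i$ for $0\le i\le K-1$. Then
\begin{align}\label{ids}
\bar D(r_i)=y_i\psi(i),\qquad N(1-r_i)-(N-1)\bar D(r_i)=y_i,\qquad (K-1)(N-1)r_i=iy_i .
\end{align}
For the first identity, rewrite \eqref{rec} as $\binom{K-1}{t-1}\psi(t-1)=\binom Kt+(N-1)\binom{K-1}t\psi(t)$ and iterate from $t=i+1$. The second is a telescoping sum, since $N\binom{K-1}{t-1}-(N-1)\binom Kt=\binom{K-1}{t-1}-(N-1)\binom{K-1}t$. The third is $(K-1)\binom{K-2}{i-1}=i\binom{K-1}i$.

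For $i\in\{s-1,s\}$ we have $\psi(i)=\Lambda-\mu i$. Eliminating $y_i$ from \eqref{ids} gives
\begin{align}
c\,\Theta(r_i)=\Lambda+\Big[cK-\Lambda-\frac{(K-1)(N-1)}N\mu\Big]r_i .
\end{align}
The bracket equals $K(c-v(1))$, which is $(K-1)\eta$ by \eqref{deficit}. Hence $\Theta(u)=(\Lambda+(K-1)\eta u)/c$ on $[r_{s-1},r_s]$. Since $\Lambda/c<2$, Lemma~\ref{L4} proves \eqref{main} for $u\le\frac1N$. For $u\ge\frac1N$, \eqref{cA} and \eqref{cC} give
\begin{align}
D+Kr\ge P_0\ge1-\varepsilon+(K-1)u=\Theta(u)-\varepsilon .
\end{align}
This proves \eqref{main}. Taking $u=r$ and using \eqref{old} gives $D_u^{\lin}=\bar D$.

The expressions above also show that $\Theta$ is non-decreasing and equals $d_K$ on $[0,r_1]$. By \eqref{cut} and \eqref{main}, every pair achievable by linear schemes satisfies
\begin{align}
r\ge\frac{\Theta\big((1-D)^+\big)-D}{K}.
\end{align}
The right hand side is strictly decreasing and piecewise linear in $D$, with breakpoints only at $1-r_s$, $1\le s\le K-1$. At $D=0$, $1-r_s$ and $d_K$ it equals $1$, $\hat r_s$ and $0$, respectively. On $[0,d_K]$ it is therefore the inverse of $\hat D$, so $D\ge\hat D(r)$. With Theorem~\ref{T1}, this completes the proof of Theorem~\ref{T2}.

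\subsection{General Schemes with Coded Prefetching: Proof of Theorem~\ref{T3}}

We apply the induction of \cite{SJ} to both phases together, omitting terms that vanish with $\varepsilon$. For $S\subseteq[K]$, let
\begin{align}
f(S)&=\frac1L\sum_nH(Z_n,A_n^{[\theta]}|W_{[K]\setminus S},\HH_n,Q_n^{[\theta]}),\\
G_\theta(S)&=\frac1LH(Z,A^{[\theta]}_{1:N}|W_{[K]\setminus S},\HH,Q^{[\theta]}_{1:N}).
\end{align}
By \eqref{privacy}, $f$ does not depend on $\theta$. Conditioning also on the other requests and queries does not change its terms, because $(\HH,Q_{1:N}^{[\theta]})$ is independent of $W$. Hence $f(S)/N\le G_\theta(S)\le f(S)$.

For $k\notin S$,
\begin{align}
G_\theta(S\cup\{k\})-G_\theta(S)=\frac1LI(W_k;Z,A^{[\theta]}_{1:N}|W_{[K]\setminus(S\cup\{k\})},\HH,Q^{[\theta]}_{1:N}).
\end{align}
Since the messages are independent, this is at least $u_k:=I(W_k;Z|\HH)/L$. For $k=\theta$ it is at least $1$, by \eqref{reliability}. Thus $f(S\cup\{\theta\})\ge1+f(S)/N$ for $\theta\notin S$, and by induction $f(S)\ge d_{|S|}$, where $d_0=0$. For $|S|=m-1$ and $\theta\notin S$,
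\begin{align}
D+Kr\ge G_\theta([K])\ge\frac{f(S)}N+1+\sum_{k\notin S\cup\{\theta\}}u_k\ge d_m+\sum_{k\notin S\cup\{\theta\}}u_k .
\end{align}
Averaging over $S$ and $\theta$ gives $D+Kr\ge d_m+(K-m)u$. Substituting \eqref{cut} proves \eqref{innerc}.

\subsection{General Schemes with Uncoded Prefetching: Proof of Theorem~\ref{T4}}

Assume $r<1$, since otherwise the bound is zero. Fix $\theta$ and a realization of $(\HH,Q_{1:N}^{[\theta]})$. Until we average, all entropies refer to this realization. Let $\Omega$ be the set of all $KL$ symbol positions, and let $\Omega_\theta$ be those of $W_\theta$. We identify $\HH$ with the set of cached positions. Let $X=\Omega\setminus(\HH\cup\Omega_\theta)$. For $F\subseteq\Omega$, define
\begin{align}
\rho_n(F)=H(A_n^{[\theta]}|W_{\Omega\setminus F},Z_n),\qquad \rho(F)=H(A^{[\theta]}_{1:N}|W_{\Omega\setminus F},Z).
\end{align}
The symbols are independent, so these are polymatroid rank functions, and adding one position increases them by at most $1$. For $\tau\ge0$, let
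\begin{align}
M_n(\tau)=\min_{F\subseteq\Omega}\{|\Omega\setminus F|+\tau\rho_n(F)\},\qquad
M(\tau)=\min_{F\subseteq X}\{|X\setminus F|+\tau\rho(F)\}.
\end{align}
By submodularity, the minimizers are closed under union. Let $F_n^\tau$ and $F^\tau$ be the largest ones. The functions $M_n$ and $M$ are non-decreasing, piecewise linear and zero at $0$. Their derivatives are $\rho_n(F_n^\tau)$ and $\rho(F^\tau)$, except at finitely many points.

\begin{lemma}[Nesting]\label{L5}
For every $n$ and $\tau$, $F^\tau\subseteq F_n^\tau$.
\end{lemma}
\begin{Proof}
Write $F=F^\tau$, $F_n=F_n^\tau$ and $Y=F\setminus F_n$. Since $F$ contains no cached position,
\begin{align}
\rho_n(F\cup F_n)-\rho_n(F_n)&\le\rho_n(F)-\rho_n(F\cap F_n)=I(A_n^{[\theta]};W_Y|W_{\Omega\setminus F})\notag\\
&\le I(A_{1:N}^{[\theta]};W_Y|W_{\Omega\setminus F})=\rho(F)-\rho(F\cap F_n).
\end{align}
By the optimality of $F$, the last quantity times $\tau$ is at most $|Y|$. Hence $F\cup F_n$ also attains $M_n(\tau)$, and $Y=\emptyset$.
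\end{Proof}

Let $h=H(W_\theta|Z,A_{1:N}^{[\theta]})$ and $F'=F^\tau\cup(\Omega_\theta\setminus\HH)$. The chain rule, subadditivity of entropy and Lemma~\ref{L5} give
\begin{align}
L(1-r)-h+\rho(F^\tau)\le\rho(F')\le\sum_n\rho_n(F')\le\sum_n\big[\rho_n(F_n^\tau)+|\Omega_\theta\setminus F_n^\tau|\big].
\end{align}
Integrating over $0\le\tau\le J$, for a constant $J>0$,
\begin{align}\label{int}
J\big(L(1-r)-h\big)+M(J)\le\sum_n\Big[M_n(J)+\int_0^J|\Omega_\theta\setminus F_n^\tau|\,d\tau\Big].
\end{align}

To bound $M(J)$ from below, we use a theorem of Edmonds \cite{Edmonds}. For a polymatroid rank function $\varrho$ on $\Omega$, the maximum of $\lambda(\Omega)$ over $\lambda\in[0,1]^\Omega$ with $\lambda(F)\le\varrho(F)$ for all $F$ equals $\min_F\{|\Omega\setminus F|+\varrho(F)\}$. Here $\lambda(F)$ is the sum of the entries in $F$. Choose a maximizer $\lambda_n$ for $\varrho=J\rho_n$, as a function of $\rho_n$ only. It vanishes on $\HH_n$, because $\rho_n(\HH_n)=0$. The other databases supplied $\beta L$ undesired symbols, where $\beta=(K-1)(N-1)r/N$. Therefore,
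\begin{align}\label{pack}
M(J)\ge|X\setminus F^J|+J\rho_n(F^J)\ge\lambda_n(X)\ge M_n(J)-\lambda_n(\Omega_\theta)-\beta L .
\end{align}

Average \eqref{pack} over $n$, substitute it in \eqref{int}, and average over the realization and over $\theta$. The objects $M_n$, $F_n^\tau$ and $\lambda_n$ depend only on $(\HH_n,Q_n^{[\theta]})$, so their distribution does not depend on $\theta$. With $\kappa=K-\frac{K-1}N$, we get
\begin{align}\label{avgint}
L\big(J(1-r-\varepsilon)-\beta\big)\le\frac1K\sum_n\E\Big[\kappa M_n(J)+\int_0^J|\Omega\setminus F_n^\tau|\,d\tau\Big].
\end{align}

Put $a=M_n(J)$ and $R_n=\rho_n(\Omega)$. If $R_n=0$, the bracket is zero. Otherwise, we use $|\Omega\setminus F_n^\tau|=M_n(\tau)-\tau M_n'(\tau)$ and $M_n(\tau)\le\min(\tau R_n,a)$ on $[0,J]$ to get
\begin{align}
\int_0^J|\Omega\setminus F_n^\tau|\,d\tau=2\int_0^JM_n(\tau)\,d\tau-Ja\le Ja-\frac{a^2}{R_n}.
\end{align}
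So the bracket in \eqref{avgint} is at most $(J+\kappa)a-a^2/R_n\le(J+\kappa)^2R_n/4$. Since $\sum_n\E R_n\le DL$, letting $\varepsilon\to0$ gives
\begin{align}
D\ge\frac{4K\big(J(1-r)-\beta\big)}{(J+\kappa)^2}.
\end{align}
The choice $J=\kappa+\frac{2\beta}{1-r}$ yields $D\ge\frac{K(1-r)^2}{\kappa(1-r)+\beta}=\underline D(r)$.

\section{Further Examples}

\subsection{$K=4$ Messages, $N=2$ Databases}

This is the smallest case left open in \cite{WBU}, where the bounds differ for $\frac18<r<\frac13$. Here $\psi(1)=\frac{11}3$ and $\psi(2)=\frac53$. For $s=2$, \eqref{consts} gives $\Lambda=\frac{17}3$, $c=\frac{10}3$ and $\eta=\frac{14}9$, so Lemma~\ref{L4} reads
\begin{align}
10D+40r\ge17+14u
\end{align}
as $\varepsilon\to0$. With $u=r$, linear schemes satisfy $10D+26r\ge17$. This is the line through the corner points $(\frac18,\frac{11}8)$ and $(\frac13,\frac56)$ of \cite{WBU}. With $u\ge1-D$, they satisfy $24D+40r\ge31$. This is the line through our corner points $(\frac14,\frac78)$ and $(\frac38,\frac23)$.

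\subsection{$K=100$ Messages, $N=2$ Databases}

At $r=\frac18$, the inner bound and the asymptotic outer bound of \cite{WBU} give $1.375\le D_u^*\le\frac{49}{32}<1.532$. Theorem~\ref{T4} raises the lower end to more than $1.519$. For coded prefetching, Theorem~\ref{T3} and \eqref{near} below give $0.875\le D_c^*\le0.885$.

\section{Gap Analysis}\label{S:gap}

For linear schemes there is no gap. We now bound how much a nonlinear scheme could gain.

\begin{lemma}[Gap for coded prefetching]\label{L6}
For all $r$, $\hat D(r)-D_c^*(r)\le\frac1{K(N-1)}$.
\end{lemma}
\begin{Proof}
The gap is zero for $r\le\hat r_1$. The scheme for $\hat r_s$ has one group per prefetched sum, so it has $KL_s(\hat r_s-r_s)$ groups. Each yields $N-1$ of the $L_s$ desired symbols. Hence $\hat r_s-r_s\le\frac1{K(N-1)}$, and by interpolation
\begin{align}\label{near}
\hat D(r)\le1-r+\frac1{K(N-1)},\qquad r\ge\hat r_1 .
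\end{align}
Theorem~\ref{T3} with $m=1$ gives $D_c^*(r)\ge1-r$.
\end{Proof}

For uncoded prefetching, the gap is already zero when $r\ge\frac1N$.

\begin{lemma}[Gap for uncoded prefetching]\label{L7}
For $0\le r\le\frac1N$,
\begin{align}\label{ratio}
\bar D(r)\le\Big(1+\frac1{K(N-1)}\Big)\underline D(r).
\end{align}
Hence $\bar D(r)-D_u^*(r)\le\frac2{K+1}$, and $D_u^*(r)\to\frac N{N-1}(1-r)^2$ as $K\to\infty$. For fixed $N$ and $0<r\le\frac1N$, $\bar D(r)-\underline D(r)=O(K^{-2})$.
\end{lemma}
\begin{Proof}
Let $r\in[r_{s-1},r_s]$. At $r_i$, put $\xi_t=N\binom Kt(N-1)^{t-i}/L_i$ for $i<t\le K$, and $\xi_t=0$ otherwise. Interpolate $\xi_t$ linearly between $r_{s-1}$ and $r_s$. By \eqref{corners}, $\sum_t\xi_t=\bar D(r)$ and $\sum_tt\xi_t=K(1-r)$.

Let $e_t=t\xi_t-(N-1)(K-t+1)\xi_{t-1}$. At $r_i$, the only non-zero term is $e_{i+1}=Ky_i$. So $e$ is non-negative and supported on $\{s,s+1\}$. By its definition and \eqref{ids},
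\begin{align}
\sum_te_t&=\sum_t\xi_t\big(Nt-(N-1)K\big),\label{e0}\\
\sum_t(t-1)e_t&=\sum_t\xi_t\,t\big(Nt-(N-1)K-1\big)=K(K-1)(N-1)r .\label{e1}
\end{align}
Equation \eqref{e1} gives $N\sum_tt^2\xi_t=K(K(N-1)+1-Nr)$. Thus $\underline D(r)=(\sum_tt\xi_t)^2/\sum_tt^2\xi_t$. If the distribution proportional to $\xi$ has mean $\bar t$ and variance $\nu$, then
\begin{align}\label{var}
\frac{\bar D(r)}{\underline D(r)}=1+\frac\nu{\bar t^{\,2}} .
\end{align}
Since $\bar t\ge s$, we have $\sum_t(t-1)e_t\le\bar t\sum_te_t$. By \eqref{e0} and \eqref{e1}, this says $N\nu\le\bar t$. Also, $\sum_te_t\ge0$ says $N\bar t\ge K(N-1)$. Together these prove \eqref{ratio}. The additive bound follows from $\bar D(r)<2$, and the limit follows from \eqref{inneru}.

Now fix $N$ and $r>0$. By \eqref{e0}, \eqref{e1} and $\bar D(r)\to\frac N{N-1}(1-r)^2$,
\begin{align}
\frac sK\ge\frac{\sum_t(t-1)e_t}{K\sum_te_t}=\frac{(K-1)(N-1)r}{K\big(N(1-r)-(N-1)\bar D(r)\big)}\longrightarrow\frac{N-1}{N(1-r)}>\frac{N-1}N .
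\end{align}
So there is a $q<1$ such that $\xi_{t+1}/\xi_t=\frac{(N-1)(K-t)}{t+1}\le q$ for all large $K$ and $s+1\le t\le K$. Therefore $\nu\le\sum_{i\ge1}i^2q^{i-1}$ is bounded, and \eqref{var} gives the last claim.
\end{Proof}

\section{Comparisons with Other Cache-Aided PIR Models}

Fix $N$ and $0<r<\frac1N$, and let $K\to\infty$. If all databases know the cache, the optimal cost tends to $\frac N{N-1}(1-r)$, with or without coding \cite{Tandon}. If the cache is partially known and uncoded, it tends to $\frac N{N-1}(1-r)^2$ by Lemma~\ref{L7}. This expression appears in \cite{WBU} as an upper bound. If the cache is partially known and coded, the cost tends to $1-r$ by \eqref{near}, which is the cost without any privacy constraint. All three limits hold over all schemes.

An uncoded cache that no database knows requires a cost of at least $(1-r)(1+\frac1N)-r$ \cite[Theorem 2]{WBUunknown}. This exceeds $1-r$ when $r<\frac1{N+1}$. For such $r$ and large $K$, a coded cache supplied by the databases themselves is therefore better than an uncoded cache supplied by a trusted outside source.

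\section{Conclusion}

We determined the optimal download cost of linear PIR schemes with partially known prefetching, for coded and for uncoded caches and for all $K$, $N$ and $r$. Both curves follow from inequality \eqref{main}, which bounds the total traffic of the two phases in terms of what the cache reveals about individual messages. Over all schemes, we found exactly when coded prefetching helps, settled the coded tradeoff for $K\le3$, and showed that both linear curves are within $O(1/K)$ of optimal. Whether they are exactly optimal over nonlinear schemes, for $K\ge4$ and intermediate caching ratios, is not resolved here.

\end{document}
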